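# Weak Submodularity Does Not Require Restricted Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the submodularity ratio of feature selection for objectives that are not restricted strongly concave. Elenberg, Khanna, Dimakis and Negahban showed that this ratio is at least $m/M$, the quotient of the restricted strong concavity and smoothness parameters. We recover their theorem from a bound that uses curvature near a single point, and we find its exact constant. We also show that, up to a sharp factor of two, only the level sets of the objective matter. Our main results concern unregularized logistic regression, where $m=0$. For Gaussian features with smallest $s$-sparse eigenvalue $\lambda$, the ratio is at least $(1-o(1))\lambda/(\pi\log 2)$, and this constant is optimal. The bound holds for all labelings at once, down to a training loss $\epsilon$ of order $s/n$ up to logarithms. The ratio is $\Omega(\lambda)$ for log-concave features. It is $\Omega(\lambda/\log(1/\epsilon))$ for arbitrary bounded features perturbed by noise of variance $\lambda$, and this logarithm is necessary.

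## 1 Introduction

Feature selection asks for a model that fits well while using few of the $p$ available variables. For an objective $l$, typically a log-likelihood, the task is
$$\max_{\|\beta\|_0\le k} l(\beta).$$
The problem is NP-hard, and in practice it is often solved by adding features greedily.

Das and Kempe [9] explained the success of greedy selection in linear regression through the *submodularity ratio* $\gamma$. They bounded $\gamma$ by the smallest sparse eigenvalue $\lambda$ of the feature correlations. Elenberg, Khanna, Dimakis and Negahban [11] extended this to general objectives. Their main theorem gives $\gamma\ge m/M$ under $m$-restricted strong concavity (RSC) and $M$-restricted smoothness (RSM).

The quotient $m/M$ reflects both the correlation between features and the variation in the curvature of the loss. The second effect can make the bound vacuous. The logistic log-likelihood, which is the objective in the experiments of [11], is Lipschitz and so has $m=0$. Accordingly, [11] either adds a ridge penalty or confines the coefficients to a fixed ball. Enlarging the ball is costly. Even for independent Gaussian features, a ball that contains a fit of loss $\epsilon$ has $m/M=O(\epsilon^3)$.

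This paper removes the dependence on global curvature. For general objectives we prove three results:

- Curvature bounds near the current fit suffice (Theorem 1). This contains the theorem of [11].
- If $l$ is concave and is a monotone function of an RSC/RSM objective, then $\gamma\ge m/(2M)$, and the factor $2$ is sharp (Theorem 2).
- Under the original hypotheses, $m/M$ improves to $km/((k-1)M+m)$, which is attained (Theorem 3).

Our main results are for logistic regression with arbitrary labels and no bound on the coefficients. With $\tilde O(s/\epsilon)$ samples, the following hold up to support size $s$, as long as the training loss is at least $\epsilon$:

- Gaussian features give $\gamma\ge(1-o(1))\lambda/(\pi\log2)\approx0.459\lambda$, and the constant is optimal (Theorem 4).
- Log-concave features give $\gamma=\Omega(\lambda)$ (Theorem 5).
- Arbitrary bounded features plus independent noise of variance $\lambda$ give $\gamma=\Omega(\lambda/\log(1/\epsilon))$, and the logarithm is necessary (Theorem 5).

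For log-concave features it follows that greedy selection comes within $\epsilon$ of the best $k$-sparse loss after $O(k\lambda^{-1}\log(1/\epsilon))$ steps.

**Related Work.** The greedy factor $1-e^{-\gamma}$ is optimal in the value oracle model [14]. Later work has therefore concentrated on other constraints and models of computation [8, 12, 15], and on further set function inequalities [13, 15, 22]. When these results are applied to feature selection, their constants come from spectral or RSC/RSM bounds. It has been observed that the proof in [11] needs strong concavity only between nested fits [23]. For logistic regression that constant still tends to zero as the norm of the larger fit grows.

Axiotis and Sviridenko [2] analyze greedy logistic regression without strong convexity. They allow any bounded design, but their sparsity bound grows with the squared $\ell_1$ norm of the comparator. Matsumoto and Mazumdar [19] estimate the parameter direction at every signal strength, for well-specified models with isotropic Gaussian features. Neither paper bounds the submodularity ratio.

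Several of our tools are borrowed. Extending a local curvature bound by convexity is standard [17, 21], and the local analysis of logistic regression goes back to Bach [3]. Our design condition is a small-ball condition in the sense of Mendelson [20]. It is a close relative of the two-dimensional margin condition of Chardon, Lerasle and Mourtada [7], who also bound empirical logistic Hessians at large coefficient norms. The planar reduction for log-concave laws follows [4, 16]. The link between Gaussian-design models and least squares goes back to Brillinger [6].

## 2 Preliminaries

We write $\mathbb R^S$ for the vectors supported on $S\subseteq[p]$, and $v_S$ for the projection of $v$ onto $\mathbb R^S$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The variable $Z$ is standard normal, and logarithms are natural. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

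Define
$$f(S)=\sup_{\beta\in\mathbb R^S}l(\beta)-l(0),\qquad f(S\mid L)=f(L\cup S)-f(L).$$

**Definition 1 (Submodularity Ratio [9]).** For disjoint sets $L$ and $S$, let
$$\gamma_{L,S}=\frac{\sum_{j\in S}f(j\mid L)}{f(S\mid L)},$$
with $0/0=1$. Let $\gamma_{U,k}$ be the minimum of $\gamma_{L,S}$ over $L\subseteq U$ and $|S|\le k$.

For differentiable $l$, put $D_\beta(\Delta)=l(\beta)+\langle\nabla l(\beta),\Delta\rangle-l(\beta+\Delta)$.

**Definition 2 (RSC/RSM).** Fix $U$ and $k$. The function $l$ is RSC/RSM with parameters $0<m\le\tilde M\le M$ if:

- $\frac m2\|\Delta\|^2\le D_\beta(\Delta)\le\frac M2\|\Delta\|^2$ whenever $\beta$, $\Delta$ and $\beta+\Delta$ are $(|U|+k)$-sparse;
- $D_\beta(te_j)\le\frac{\tilde M}2t^2$ whenever $\beta$ and $\beta+te_j$ are $(|U|+1)$-sparse.

Theorem 1 of [11] states that these conditions imply $\gamma_{U,k}\ge m/\tilde M\ge m/M$.

A covariance matrix $\Sigma$ is *$(s,\lambda)$-conditioned* if it has unit diagonal and $\|v\|_\Sigma^2\ge\lambda\|v\|^2$ for all $s$-sparse $v$, where $0<\lambda\le1$. Our extremal example is the $k\times k$ matrix $\Sigma_{k,\lambda}$ with unit diagonal and off-diagonal entries $-(1-\lambda)/(k-1)$. Its smallest eigenvalue is $\lambda$, with eigenvector $\mathbf 1$.

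### 2.1 Sparsity Constrained Logistic Regression

The rows $x_1,\dots,x_n$ are i.i.d. with law $P$, and $P_n$ denotes the sample average. The labels $y_i\in\{\pm1\}$ are arbitrary and may depend on the entire design. Let
$$\psi(u)=\log(2\cosh u),\qquad w=\psi''=\operatorname{sech}^2,\qquad H(u)=\psi(u)-u\psi'(u)=\int_{|u|}^\infty t\,w(t)\,dt .$$
Note that $e^{-2|u|}\le w(u)\le\min\{1,4e^{-2|u|}\}$.

We abbreviate $u=\langle x,\beta\rangle$ and $V=\langle x,\Delta\rangle$. The objective is
$$l(\beta)=-P_n\log(1+e^{-2yu})=P_n[yu-\psi(u)].$$
The factor $2$ rescales $\beta$ and does not affect $f$. The *training loss* of $L$ is $R(L)=\log2-f(L)\ge0$. Thus $f(S\mid L)\le R(L)$.

If $\beta$ maximizes $l$ on $\mathbb R^L$, then $P_n[(y-\psi'(u))u]=0$. This identity and Taylor's formula give
$$R(L)=P_nH(u),\qquad D_\beta(\Delta)=P_n\Big[V^2\int_0^1(1-t)\,w(u+tV)\,dt\Big].\tag{1}$$
The labels enter (1) only through $\beta$. Estimates that are uniform in $\beta$ are therefore uniform in the labels.

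### 2.2 Support Selection Algorithms

Both algorithms start from $S_0=\emptyset$ and add one feature per step. *Forward Stepwise* selection adds the $j$ that maximizes $f(j\mid S_i)$. *Orthogonal Matching Pursuit* (OMP) computes a maximizer $\beta$ of $l$ on $\mathbb R^{S_i}$ and adds the $j$ that maximizes $|\nabla_jl(\beta)|$. We write $f^{OPT}=\max_{|S|\le k}f(S)$.

## 3 Guarantees for General Objectives

We begin with three deterministic bounds. Proofs are collected in Section 5.

**Theorem 1 (Local Curvature Implies Weak Submodularity).** *Let $L$ and $S$ be disjoint. Let $l$ be concave and differentiable on $\mathbb R^{L\cup S}$, and let $\beta$ maximize $l$ on $\mathbb R^L$. Suppose that, for some $0<m\le M$ and $\rho\in(0,\infty]$:*

*(i) $D_\beta(\Delta)\ge\frac m2\|\Delta_S\|^2$ for all $\Delta\in\mathbb R^{L\cup S}$ with $\|\Delta_S\|\le\rho$;*

*(ii) $D_\beta(te_j)\le\frac M2t^2$ for all $j\in S$ and $|t|\le m\rho/M$.*

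*Then*
$$\sum_{j\in S}f(j\mid L)\ \ge\ \frac mM\min\Big\{f(S\mid L),\ \frac{m\rho^2}{8}\Big\}.$$

**Remark 1.** Taking $\rho=\infty$ and $M=\tilde M$ gives the theorem of [11]. The constants may now depend on the fit $\beta$, and no curvature is required along the selected features $L$. Both points matter for logistic regression. There $m$ and $M$ shrink together as the fit improves, while the curvature along $\beta$ can shrink much faster.

The next result needs neither smoothness nor strong concavity of $l$.

**Theorem 2 (Level Set Guarantee).** *Let $l=\varphi\circ h$ be concave, where $\varphi$ is nondecreasing and $h$ is RSC/RSM with parameters $m,\tilde M,M$. Then*
$$\gamma_{U,k}\ge\frac{m}{2\tilde M}.$$
*For every value of $m/\tilde M$, the factor $2$ cannot be replaced by a smaller constant.*

**Corollary 1.** *Let $x\sim N(0,\Sigma)$, where $\Sigma$ is $(|U|+k,\lambda)$-conditioned. Let $y=\langle x,\beta^*\rangle+\xi$, with $\beta^*$ arbitrary and $\xi$ independent of $x$. If $\ell$ is any convex loss for which $l(\beta)=-\mathbb E\,\ell(y-\langle x,\beta\rangle)$ is finite, then $\gamma_{U,k}\ge\lambda/2$.*

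This covers the population risks of median, quantile and Huber regression, none of which is RSC.

**Theorem 3 (Exact Constant under RSC/RSM).** *If $l$ is RSC/RSM with parameters $m,\tilde M,M$, then*
$$\gamma_{U,k}\ge\max\Big\{\frac m{\tilde M},\ \frac{km}{(k-1)M+m}\Big\}.$$
*For all $k\ge2$ and $0<m\le\tilde M\le M$, some quadratic $l$ attains equality.*

**Remark 2.** The bound of [11] can thus be improved by at most a factor $k/(k-1)$ in terms of its own parameters. A larger gain requires different hypotheses.

## 4 Guarantees for Logistic Regression

Throughout this section, $\epsilon,\theta,\delta\in(0,1/2)$ and $\Lambda=\log(np/\delta)$.

### 4.1 Gaussian Designs

**Theorem 4 (Sharp Gaussian Guarantee).** *Let $P=N(0,\Sigma)$, where $\Sigma$ is $(s,\lambda)$-conditioned, and suppose that*
$$n\ge C\,\frac{\log^2(1/(\theta\epsilon))}{\theta^3\epsilon}\,s\Lambda .$$
*With probability at least $1-\delta$, the following holds for every $y\in\{\pm1\}^n$. For all $U$ and $k$ with $|U|+k\le s$ and $R(U)\ge\epsilon$,*
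$$\gamma_{U,k}\ \ge\ (1-\theta)\,\frac{\lambda}{\pi\log2}.$$
*For every $\lambda\in(0,1]$, the constant $1/(\pi\log2)$ cannot be increased.*

**Remark 3.** The sharp bound for least squares is $\lambda$. The logistic link therefore costs a factor of exactly $\pi\log2\approx2.18$ in the worst case. The sample size does not depend on the spectrum of $\Sigma$.

**Remark 4.** To compare with [11], take $\Sigma=I$ and $n\to\infty$. By (1), a fit of small loss $\epsilon$ has norm $r\asymp1/\epsilon$. The curvature along this fit is $\mathbb E[Z^2w(rZ)]\asymp r^{-3}$, while the curvature at the origin is $1$. Hence $m/\tilde M=O(\epsilon^3)$ on any centered ball containing the fit. Theorem 4 replaces this by a constant.

### 4.2 General Designs

Covariance and tail conditions alone do not bound the ratio (Appendix A.1). We also need the features to remain spread out near a decision boundary.

**Definition 3 (Regular Design).** Let $0<\lambda\le1\le\kappa$. The law $P$ is *$(s,\lambda,\kappa)$-regular* if the following holds for all disjoint $L,S$ with $|L\cup S|\le s$. For every slab $A=\{|\langle x,\beta\rangle|\le t\}$ with $\beta\in\mathbb R^L$ and $t>0$,
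$$P\big(A\cap\{|\langle x,\Delta\rangle|\ge\sqrt\lambda\,\|\Delta_S\|/\kappa\}\big)\ge P(A)/\kappa\qquad\text{for all }\Delta\in\mathbb R^{L\cup S},\tag{2}$$
$$P\big(A\cap\{|x_j|>v\}\big)\le\kappa e^{-v/\kappa}P(A)\qquad\text{for all }j\in S,\ v\ge0.\tag{3}$$
It is *doubling* if, in addition, $P(|u|\le t)\le\kappa t\,P(|u|\le1)$ for all $s$-sparse $\beta$ and all $t\ge1$.

**Proposition 1.**

*(a) A centered log-concave law with $(s,\lambda)$-conditioned covariance is $(s,\lambda,\kappa)$-regular and doubling, for an absolute constant $\kappa$.*

*(b) Let $x=\bar x+\sqrt\lambda\,\xi$, where $\bar x$ has any law on $[-1,1]^p$. Suppose the $\xi_j$ are independent of each other and of $\bar x$, with mean $0$, variance $1$ and $\Pr(|\xi_j|>v)\le\kappa_0e^{-v/\kappa_0}$. Then the law of $x$ is $(s,\lambda,\kappa)$-regular for every $s$, with $\kappa$ depending only on $\kappa_0$.*

Taking $\bar x=0$ and $\lambda=1$ in (b) covers independent features, including Boolean ones.

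**Theorem 5 (Regular Design Guarantee).** *Let $P$ be $(s,\lambda,\kappa)$-regular, and suppose that*
$$n\ge C\epsilon^{-1}\log^3(1/\epsilon)\,(s\Lambda+\Lambda^3).$$
*With probability at least $1-\delta$, the following holds for every $y\in\{\pm1\}^n$. For all $U$ and $k$ with $|U|+k\le s$ and $R(U)\ge\epsilon$,*
$$\gamma_{U,k}\ge\frac{c\lambda}{\log(1/\epsilon)},\qquad\text{and}\qquad\gamma_{U,k}\ge c\lambda\ \text{ if $P$ is doubling.}$$
*Here $c$ and $C$ depend only on $\kappa$.*

Appendix A.2 shows that the logarithm is needed even for four independent bounded features.

### 4.3 Forward Stepwise Selection and OMP

**Corollary 2 (Greedy Guarantee).** *Assume the hypotheses of Theorem 4 or 5 with $s\ge N+k$, and let $\gamma$ be the lower bound stated there. With probability at least $1-\delta$, for every labeling, $N$ steps of Forward Stepwise selection give*
$$f(S_N)\ge\Big(1-\max\Big\{e^{-\gamma N/k},\ \frac{\epsilon}{\log2}\Big\}\Big)f^{OPT}.$$
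*The same holds for OMP whenever its successive fits exist.*

**Remark 5.** This statement places no condition on the training loss. For Gaussian designs, $N=k$ and $\epsilon=1/4$ give a $(1-e^{-0.45\lambda})$-approximation once $n\ge Ck\Lambda$.

Taking $N=\lceil(k/\gamma)\log(1/\epsilon)\rceil$ gives a loss within $\epsilon$ of the best $k$-sparse loss. For comparison, suppose the label is the sign of a sum of $k$ independent Gaussian features. A comparator in that direction needs $\|\beta\|_1^2\asymp k/\epsilon^2$ to reach loss $\epsilon$. The sparsity bound of [2, Section 4] is then at least of order $k/\epsilon^2$, whereas ours is $O(k\log(1/\epsilon))$.

## 5 Theorem Proofs

### 5.1 Proof of Theorem 1

Let $g=\nabla l(\beta)_S$. The gradient vanishes on $L$, so
$$l(\beta+\Delta)-l(\beta)=\langle g,\Delta_S\rangle-D_\beta(\Delta)\qquad\text{for }\Delta\in\mathbb R^{L\cup S}.$$
If $g=0$, then $f(S\mid L)=0$ by concavity. Otherwise set $G=\min\{\|g\|,m\rho/2\}$ and $t_j=Gg_j/(M\|g\|)$. By (ii),
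$$\sum_{j\in S}f(j\mid L)\ge\sum_{j\in S}\Big(t_jg_j-\frac M2t_j^2\Big)=\frac{G\|g\|}M-\frac{G^2}{2M}\ge\frac{G^2}{2M}.$$
This proves the claim when $G=m\rho/2$.

Now suppose $G=\|g\|<m\rho/2$. If $\|\Delta_S\|\le\rho$, then (i) bounds the gain from $\Delta$ by $\|g\|^2/(2m)$. If $\|\Delta_S\|>\rho$, convexity of $D_\beta$ gives
$$D_\beta(\Delta)\ge\frac{\|\Delta_S\|}\rho\,D_\beta\Big(\frac{\rho\Delta}{\|\Delta_S\|}\Big)\ge\frac{m\rho}2\|\Delta_S\|,$$
so the gain is negative. Hence $f(S\mid L)\le G^2/(2m)$, and the claim follows. ∎

### 5.2 Proof of Theorem 2 and Corollary 1

Let $\beta$ and $\beta+\Delta$ maximize $h$ on $\mathbb R^L$ and $\mathbb R^{L\cup S}$, respectively. They also maximize $l$ there. Put $g=\nabla h(\beta)_S$. Strong concavity gives
$$m\|\Delta\|^2\le\langle\nabla h(\beta)-\nabla h(\beta+\Delta),\Delta\rangle=\langle g,\Delta\rangle .$$
Thus $\|\Delta\|\le\|g\|/m$ and $\langle g,\Delta\rangle\le\|g\|^2/m$. We may assume $g\ne0$.

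Let $t_j=mg_j^2/(2\tilde M\|g\|^2)\in[0,1]$. Then
$$h(\beta+t_j\Delta)\le h(\beta)+t_j\langle g,\Delta\rangle\le h(\beta)+\frac{g_j^2}{2\tilde M}\le h\Big(\beta+\frac{g_j}{\tilde M}e_j\Big).$$
Apply $\varphi$ to both ends and use the concavity of $l$:
$$f(j\mid L)\ge l(\beta+t_j\Delta)-l(\beta)\ge t_jf(S\mid L).$$
Summing over $j\in S$ proves the bound.

For sharpness, take $\Sigma=\Sigma_{k,\lambda}$, $h=-\frac12\|\beta-\mathbf 1\|_\Sigma^2$ and $l=-\|\beta-\mathbf 1\|_\Sigma$. Then $m/\tilde M=\lambda$, $f([k])=\sqrt{k\lambda}$ and $f(j)=\sqrt{k\lambda}-\sqrt{k\lambda-\lambda^2}$. The ratio is $k(1-\sqrt{1-\lambda/k})$, which tends to $\lambda/2$.

In Corollary 1, $l(\beta)=-\mathbb E\,\ell(\xi+\|\beta-\beta^*\|_\Sigma Z)$. The map $t\mapsto\mathbb E\,\ell(\xi+tZ)$ is even and convex, hence nondecreasing for $t\ge0$. Apply the theorem with $h=-\frac12\|\beta-\beta^*\|_\Sigma^2$. ∎

### 5.3 Proof of Theorem 3

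The bound $m/\tilde M$ follows from Theorem 1. For the other bound, let $\beta$ and $\beta+\Delta$ maximize $l$ on $\mathbb R^L$ and $\mathbb R^{L\cup S}$. Put $q=|S|$ and $\gamma=qm/((q-1)M+m)\le1$.

For $j\in S$, the vector $\Delta^j=\gamma(\Delta_L/q+\Delta_je_j)$ lies in $\mathbb R^{L\cup\{j\}}$. These vectors have mean $\bar\Delta=\gamma\Delta/q$, and
$$\sum_j\|\Delta^j-\bar\Delta\|^2=\gamma^2(1-1/q)\|\Delta_S\|^2.$$
Apply smoothness at $\beta+\bar\Delta$, where the linear terms sum to zero, and then strong concavity along $\Delta$:
$$\begin{aligned}\sum_jf(j\mid L)&\ge q\,[l(\beta+\bar\Delta)-l(\beta)]-\tfrac M2\gamma^2(1-1/q)\|\Delta\|^2\\&\ge\gamma f(S\mid L)+\tfrac\gamma2\big[m(1-\gamma/q)-M\gamma(1-1/q)\big]\|\Delta\|^2.\end{aligned}$$
The bracket is zero. Since $\gamma$ is nonincreasing in $q\le k$, the bound follows.

For equality, let $d=\min\{\tilde M,\,M-(M-m)/k\}$. Choose $M'\in[m,M]$ so that $A=M'I-(M'-m)\mathbf 1\mathbf 1^\top/k$ has diagonal entries $d$. Then $l(\beta)=\langle\mathbf 1,\beta\rangle-\frac12\beta^\top A\beta$ satisfies the hypotheses on $\mathbb R^k$. It has $f([k])=k/(2m)$ and $f(j)=1/(2d)$, so $\gamma_{\emptyset,[k]}=m/d$. ∎

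### 5.4 Proof of Theorem 4

We need a deviation bound, a comparison of Hessians, and a sharp scalar inequality.

Let $\mathcal A$ be the class of Boolean combinations of six affine halfspaces with $s$-sparse normals. A *mixture of mass $T$* is a function $\phi=\int 1_{A_z}\,d\mu(z)$, where each $A_z\in\mathcal A$ and $\mu$ is a positive measure of total mass at most $T$. For example, $w(u)$, $H(u)$ and $e^{-2|u|}$ are mixtures of slabs with mass $1$. The product $w(u)\min\{V^2,T\}$ is a mixture of mass $T$.

**Lemma 1.** *Suppose $n\eta\ge Cs\Lambda$. With probability at least $1-\delta/3$, for all $T$, every mixture $\phi$ of mass $T$ satisfies*
$$|P_n\phi-P\phi|\le\vartheta P\phi+\eta T/\vartheta\qquad\text{for all }\vartheta\in(0,1].$$

*Proof.* Let $\Pi$ be the growth function of $\mathcal A$. The relative Vapnik–Chervonenkis inequalities [5, Theorem 5.1] state that, with probability at least $1-\delta/3$, every $A\in\mathcal A$ satisfies
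$$(P_nA-PA)^2\le C\,\frac{\log\Pi(2n)+\log(1/\delta)}n\max\{P_nA,PA\}.$$
Sauer's lemma on each support gives $\log\Pi(2n)\le Cs\log(np)$. So $d=|P_nA-PA|$ satisfies $d^2\le\frac\eta2(PA+d)$. Hence $d\le\sqrt{\eta PA/2}+\eta/2\le\vartheta PA+\eta/\vartheta$. Integrate against $\mu$. ∎

**Lemma 2.** *Let $P=N(0,\Sigma)$, $\eta<1/2$ and $n\eta\ge Cs\Lambda$. With probability at least $1-\delta$, the conclusion of Lemma 1 holds and, for all $|J|\le s$ and $\beta,\Delta\in\mathbb R^J$,*
$$\big|(P_n-P)[w(u)V^2]\big|\le\Big(\frac\theta2+\frac{C\eta\log^2(1/\eta)}\theta\max\{1,\|\beta\|_\Sigma\}\Big)P[w(u)V^2].$$

*Proof.* Let $T=C\log^2(1/\eta)$ and $q=\lceil\eta n\rceil$. A $q\times s$ standard Gaussian matrix has norm at most $\sqrt q+\sqrt s+t$ with probability at least $1-e^{-t^2/2}$ [10]. Take a union bound over all supports and all sets of $q$ rows. With probability at least $1-\delta/3$, every $s$-sparse linear form $Y$ of unit variance then satisfies $\sum_{i\in I}Y(x_i)^2\le qT$ whenever $|I|=q$. In particular, fewer than $q$ rows have $Y^2>T$. Together with the Gaussian tail bound, this gives
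$$(P_n+P)(Y^2-T)_+\le3\eta T.\tag{4}$$

Let $r=\|\beta\|_\Sigma$ and $\bar r=\max\{1,r\}$, and write $u=rY_1$. After rescaling $\Delta$, we have $V=a\bar rY_1+bY_2$ with $a^2+b^2=1$. Here $Y_1,Y_2$ are independent linear forms of unit variance supported on $J$. If $\beta=0$ or $\Delta$ is parallel to $\beta$, one term is absent.

On the event $\frac12\le\bar r|Y_1|\le1$ we have $w(u)\ge w(1)$. This event has probability at least $c/\bar r$. Therefore
$$P[w(u)V^2]=a^2P[w(u)\bar r^2Y_1^2]+b^2Pw(u)\ge c/\bar r.\tag{5}$$

Since $V^2\le\bar r^2Y_1^2+Y_2^2$,
$$w(u)(V^2-2T)_+\le w(u)(\bar r^2Y_1^2-T)_++(Y_2^2-T)_+ .$$
If $r\le1$, the first term on the right is at most $(Y_1^2-T)_+$. If $r>1$, it equals $w(u)(u^2-T)_+\le\eta$. Now use (4), and apply Lemma 1 to $w(u)\min\{V^2,2T\}$ with $\vartheta=\theta/2$. The total deviation is at most $\frac\theta2P[w(u)V^2]+C\eta T/\theta$, and (5) finishes the proof. ∎

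Set $\tau=2/\pi$ and $c_\star=1/(\pi\log2)$, and define
$$\Psi(r)=\mathbb E\,\psi(rZ),\qquad W(r)=\mathbb E\,w(rZ),\qquad\bar H(r)=\mathbb E\,H(rZ).$$
Both $W$ and $\bar H$ are decreasing on $r\ge0$ and are of order $1/\max\{1,r\}$. Gaussian integration by parts gives $\Psi'(r)=rW(r)$, so $\Psi(r)-r^2W(r)=\bar H(r)$. Also $\Psi(r)\ge\sqrt\tau\,r$, and $\Psi'$ increases from $0$ to $\sqrt\tau$.

For $t\in[0,\tau]$, let $F(t)=\sup_{r\ge0}\{r\sqrt t-\Psi(r)\}$. At $t=r^2W(r)^2$ we have
$$F(t)=-\bar H(r),\qquad F'(t)=\frac1{2W(r)}.$$
Thus $F$ is convex and continuous on $[0,\tau]$, with $F(\tau)=0$ and $F'(0)=1/2$.

**Lemma 3.** *For all $r\ge0$, we have $\tau-r^2W(r)^2\ge2c_\star W(r)\bar H(r)$.*

*Proof.* The logistic density $w/2$ is a scale mixture of centered normal densities [1]. That is, for some random variable $K>0$,
$$w(u)=\sqrt\tau\,\mathbb E\big[K^{-1}e^{-u^2/(2K^2)}\big],\qquad\text{and hence}\qquad H(u)=\sqrt\tau\,\mathbb E\big[Ke^{-u^2/(2K^2)}\big].$$
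Setting $u=0$ gives $\mathbb EK^{-1}=1/\sqrt\tau$ and $\mathbb EK=(\log2)/\sqrt\tau$. Moreover,
$$2\sqrt\tau\,\mathbb EK^3=\int_0^\infty u^3w(u)\,du\le\int_0^\infty4u^3e^{-2u}\,du=\frac32 .$$
Put $\alpha=\mathbb EK\,\mathbb EK^{-1}-1=\frac\pi2\log2-1>0$, so that $1+\alpha=1/(2c_\star)$.

Let $\sigma=\sqrt{K^2+r^2}$ and $A=r\,\mathbb E\sigma^{-1}$. Integrating over $Z$ gives
$$W(r)=\sqrt\tau\,\mathbb E\sigma^{-1},\qquad\bar H(r)=\sqrt\tau\,(\mathbb E\sigma-r^2\mathbb E\sigma^{-1}).$$
The lemma is therefore equivalent to
$$\mathbb E\sigma\,\mathbb E\sigma^{-1}-1\le\alpha(1-A^2).\tag{6}$$
We show that $\alpha\tau/(\tau+r^2)$ lies between the two sides.

*Right side.* The map $z\mapsto z/\sqrt{1+r^2z^2}$ is concave for $z\ge0$. Jensen's inequality with $z=1/K$ gives $\mathbb E\sigma^{-1}\le(\tau+r^2)^{-1/2}$. Hence $1-A^2\ge\tau/(\tau+r^2)$.

*Left side.* Let $(K',\sigma')$ be an independent copy of $(K,\sigma)$, and put $Q=(K+K')^2$. The left side of (6) equals
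$$\frac12\,\mathbb E\frac{(\sigma-\sigma')^2}{\sigma\sigma'}=\frac12\,\mathbb E\Big[\frac{(K-K')^2}{KK'}\cdot\frac{Q}{(\sigma+\sigma')^2}\cdot\frac{KK'}{\sigma\sigma'}\Big].$$
By Cauchy–Schwarz, $\sigma\sigma'\ge KK'+r^2$, and so $(\sigma+\sigma')^2\ge Q+4r^2$. Since $KK'\le Q/4$, each of the last two factors is at most $Q/(Q+4r^2)$. Their product is at most $Q/(Q+8r^2)$.

The weight $(K-K')^2/(2\alpha KK')$ has mean one. Let $\hat{\mathbb E}$ denote expectation under this weight. Then
$$\hat{\mathbb E}Q=\frac{\mathbb EK^3\,\mathbb EK^{-1}-(\mathbb EK)^2}\alpha\le\frac{3/4-(\log2)^2}{\alpha\tau}<5<8\tau .$$
The map $Q\mapsto Q/(Q+8r^2)$ is concave and nondecreasing. So the left side of (6) is at most $\alpha\,\hat{\mathbb E}[Q/(Q+8r^2)]\le\alpha\tau/(\tau+r^2)$. ∎

We now prove the theorem. Let $\eta=c\,\theta^3\epsilon/\log^2(1/(\theta\epsilon))$ with $c$ small, and work on the event of Lemma 2. Fix the labels and disjoint sets $L,S$ with $|L\cup S|\le s$ and $R(L)\ge\epsilon$. This covers every pair in the definition of $\gamma_{U,k}$, because $R$ is nonincreasing. Restrict all vectors and $\Sigma$ to $L\cup S$.

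*Step 1: The fit exists.* Almost surely, any $|L|$ rows restricted to $L$ are linearly independent. Suppose $l$ has no maximizer on $\mathbb R^L$. Then some nonzero $v\in\mathbb R^L$ has $y_i\langle x_i,v\rangle\ge0$ for all $i$. Fewer than $|L|$ rows give equality, and those rows are linearly independent. A perturbation of $v$ then separates the data strictly, which contradicts $R(L)>0$.

Let $\beta$ be a maximizer. Put $r=\|\beta\|_\Sigma$, $W=W(r)$, $\bar H=\bar H(r)$ and $t=r^2W^2<\tau$.

*Step 2: Reduction to the population.* By (1) and Lemma 1, $R(L)\le(1+\theta)\bar H+\eta/\theta$. Since $\eta/\theta\le\theta R(L)$,
$$R(L)\le\frac{1+\theta}{1-\theta}\,\bar H.\tag{7}$$
In particular $W\ge c\epsilon$.

Let $B=2/(\theta W)\le C/(\theta\epsilon)$ and $E=\{\beta':\|\beta'\|_\Sigma\le B\}$. The point $\beta$ lies in the interior of $E$, because $r<\sqrt\tau/W$. By Lemma 2 and the choice of $\eta$, the sample and population Hessians agree within a factor $1\pm\theta$ throughout $E$. Hence, whenever $\beta+\Delta\in E$,
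$$(1-\theta)\bar D(\Delta)\le D_\beta(\Delta)\le(1+\theta)\bar D(\Delta),\tag{8}$$
where $\bar D(\Delta)=\Psi(\|\beta+\Delta\|_\Sigma)-\Psi(r)-W\beta^\top\Sigma\Delta$.

Let $g=\nabla l(\beta)$, which vanishes on $L$. We may assume $g\ne0$. Define
$$\chi=\frac{g^\top\Sigma^{-1}g}{\tau-t}.$$

*Step 3: The numerator.* For $j\in S$, let $v_j$ be $e_j$ minus its $\Sigma$-orthogonal projection onto $\mathbb R^L$. Then $\|v_j\|_\Sigma\le1$, $\beta^\top\Sigma v_j=0$ and $\langle g,v_j\rangle=g_j$. The derivative of $z\mapsto\Psi(\sqrt z)$ is $W(\sqrt z)/2$, which is decreasing. Thus $\bar D(av_j)\le Wa^2/2$.

Take $a_j=\zeta g_j/W$, where $\zeta=\min\{1,\chi^{-1/2}\}$. Since $g_j^2\le g^\top\Sigma^{-1}g\le\chi\tau$, we have $|a_j|\le\sqrt\tau/W$. So $\beta+a_jv_j\in E$, and (8) gives
$$f(j\mid L)\ge a_jg_j-\frac{1+\theta}2Wa_j^2\ge(1-\theta)\frac{\zeta^2g_j^2}{2W}.$$
Sum over $j$, and use $\|g\|^2\ge\lambda\,g^\top\Sigma^{-1}g$ and Lemma 3:
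$$\sum_{j\in S}f(j\mid L)\ge(1-\theta)\lambda\min\{\chi,1\}\frac{\tau-t}{2W}\ge(1-\theta)\,c_\star\lambda\min\{\chi,1\}\,\bar H.\tag{9}$$

*Step 4: The denominator.* We claim that
$$f(S\mid L)\le\frac{1+\theta}{(1-\theta)^4}\min\{\chi,1\}\,\bar H.\tag{10}$$
If $\chi\ge(1-\theta)^3$, this follows from $f(S\mid L)\le R(L)$ and (7).

Otherwise let $b=W\Sigma\beta+g/(1-\theta)$. Since $\langle g,\beta\rangle=0$,
$$t':=b^\top\Sigma^{-1}b=t+\frac{\chi(\tau-t)}{(1-\theta)^2},\qquad\text{so}\qquad\tau-t'\ge\theta(\tau-t).$$
For $\beta'\in E$ with $r'=\|\beta'\|_\Sigma$, the lower bound in (8) gives
$$\frac{l(\beta')-l(\beta)}{1-\theta}\le\langle b,\beta'\rangle-\Psi(r')+\bar H\le r'\sqrt{t'}-\Psi(r')+\bar H.\tag{11}$$
On the boundary of $E$, the right side is at most $\bar H-(\sqrt\tau-\sqrt{t'})B$. This is negative, because Lemma 3 yields
$$(\sqrt\tau-\sqrt{t'})B\ge\frac{\theta(\tau-t)}{2\sqrt\tau}\cdot\frac2{\theta W}\ge\frac{2c_\star}{\sqrt\tau}\,\bar H>\bar H .$$
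By concavity, no point outside $E$ improves on $\beta$. Now (11) and the convexity of $F$ give
$$\frac{f(S\mid L)}{1-\theta}\le F(t')-F(t)\le\frac{t'-t}{\tau-t}\,\big(F(\tau)-F(t)\big)=\frac{\chi\bar H}{(1-\theta)^2}.$$
This proves (10).

Dividing (9) by (10) gives $\gamma_{L,S}\ge(1-6\theta)c_\star\lambda$. Replace $\theta$ by $\theta/6$.

*Step 5: Sharpness.* Take $p=k\ge2$, $\Sigma=\Sigma_{k,\lambda}$ and $y=\operatorname{sign}\langle\mathbf 1,x\rangle$. The data are separable, so $f([k])=\log2$. Also $\mathbb E[yx_j]=\sqrt{\tau\lambda/k}$.

As $n\to\infty$, the concave function $a\mapsto l(ae_j)$ converges almost surely, and locally uniformly, to a function with a unique maximizer. So $f(j)\to F(\tau\lambda/k)-F(0)$. Letting $k\to\infty$ afterwards, the ratio $\gamma_{\emptyset,[k]}$ tends to $\tau\lambda F'(0)/\log2=c_\star\lambda$. ∎

### 5.5 Proof of Proposition 1

(a) Linear images of log-concave laws are log-concave. There is an absolute $c>0$ such that every isotropic log-concave density on $\mathbb R^2$ is at least $c$ on $[-c,c]^2$ and at most $c^{-1}e^{-c\|z\|}$ everywhere [16, 18].

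Write the slab as $A=\{|z_1|\le t\}$, where $z_1$ is $u$ scaled to unit variance. If $\beta=0$, take $z_1$ to be an independent standard normal and $t=\infty$. Any linear form in $x$ equals $a_1z_1+a_2z_2$ for some isotropic log-concave pair $z=(z_1,z_2)$. If the form is a multiple of $z_1$, take $z_2$ to be an independent standard normal. The density bounds give $P(A)\asymp\min\{t,1\}$, which implies doubling.

For the form $V$,
$$a_2^2=\min_{a\in\mathbb R}\|\Delta-a\beta\|_\Sigma^2\ge\lambda\|\Delta_S\|^2.$$
Consider the region where $|z_1|\le\min\{t,c\}$, $c/2\le|z_2|\le c$ and $a_1a_2z_1z_2\ge0$. It lies in $A$, has probability at least a constant times $\min\{t,1\}$, and satisfies $|V|\ge c|a_2|/2$. This proves (2).

For the form $x_j$, we have $|x_j|\le\|z\|$. Integrating the upper density bound over $A\cap\{\|z\|>v\}$ gives at most $Ce^{-cv/2}\min\{t,1\}$. This proves (3).

(b) Condition on $\bar x$ and $\xi_L$, which determine whether $x\in A$. Then (3) follows from $|x_j|\le1+|\xi_j|$. The form $V$ is now a constant plus $\sqrt\lambda\langle\Delta_S,\xi_S\rangle$. So $\mathbb EV^2\ge\lambda\|\Delta_S\|^2$ and $\mathbb EV^4\le C(\kappa_0)(\mathbb EV^2)^2$. The Paley–Zygmund inequality gives (2). ∎

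### 5.6 Proof of Theorem 5

Constants in this proof depend on $\kappa$. Let $\eta=c_0\epsilon/\log^3(1/\epsilon)$ with $c_0$ small, and let $T=C\log^2(1/\eta)$.

Condition (3) with $L=\emptyset$ gives $P(x_j^2-T)_+\le\eta$. It also shows that all entries of the design are at most $C\Lambda$ in absolute value, with probability at least $1-\delta/3$. Apply Bernstein's inequality to the variables $(x_{ij}^2-T)_+$ truncated at $C^2\Lambda^2$, with a union bound over $j$. Outside a further event of probability $\delta/3$,
$$P_n(x_j^2-T)_+\le2\eta+C\Lambda^3/n\le3\eta\qquad\text{for all }j.\tag{12}$$
We work on the event where (12) and Lemma 1 both hold.

Fix the labels and disjoint sets $L,S$ with $|L\cup S|\le s$ and $R(L)\ge\epsilon$. Assume first that $l$ has a maximizer $\beta$ on $\mathbb R^L$. In this proof, put $W=Pe^{-2|u|}$.

*Step 1: Comparing $W$ with the loss.* By (1) and Lemma 1, $R(L)\le2PH(u)+\eta$. Hence $R(L)\le4PH(u)$.

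We have $H(u)\le(1+2|u|)e^{-2|u|}$, and $z\log(e/z)$ is concave. So $PH(u)\le W\log(e/W)\le2\sqrt W$. This gives $W\ge\epsilon^2/64$, and then
$$W\ge c\,R(L)/\log(1/\epsilon).\tag{13}$$
If $P$ is doubling, then
$$PH(u)=\int_0^\infty t\,w(t)\,P(|u|\le t)\,dt\le CP(|u|\le1)\le CW,$$
and so
$$W\ge c\,R(L).\tag{14}$$
By (13), taking $c_0$ small makes $\eta T/W$ smaller than any prescribed constant.

*Step 2: Lower curvature.* Suppose $a=\sqrt\lambda\|\Delta_S\|/\kappa\le1$. When $|V|\ge a$, the integrand of $D_\beta$ in (1) is
$$\int_0^{|V|}(|V|-z)\,w(u+z\operatorname{sign}V)\,dz\ge\frac{a^2}{2e^2}\,e^{-2|u|}.$$
Since $e^{-2|u|}$ is a mixture of slabs, (2) gives $P[e^{-2|u|}1\{|V|\ge a\}]\ge W/\kappa$. By Lemma 1,
$$D_\beta(\Delta)\ge\frac{a^2}{2e^2}\Big(\frac W{2\kappa}-2\eta\Big).$$
So hypothesis (i) of Theorem 1 holds with $\rho=\kappa/\sqrt\lambda$ and $m=c_1\lambda W$.

*Step 3: Upper curvature.* Let $t_0=1/(4\kappa)$ and $\omega=\min\{1,e^{-2|u|+2t_0|x_j|}\}$. For $|t|\le t_0$, equation (1) gives $D_\beta(te_j)\le2t^2P_n[x_j^2\omega]$. Applying (3) on each slab,
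$$P[x_j^2\omega]\le P\big[e^{-2|u|}x_j^2e^{|x_j|/(2\kappa)}\big]\le CW.$$
The function $\min\{x_j^2,T\}\,\omega$ is a mixture of mass $T$ of the sets $\{x_j^2>v\}\cap\{|u|\le z+t_0|x_j|\}$, which lie in $\mathcal A$. Lemma 1 and (12) give
$$P_n[x_j^2\omega]\le CW+\eta T+3\eta\le CW.$$
Thus $D_\beta(te_j)\le\frac M2t^2$ for $|t|\le t_0$, with $M=C_1W$. Decrease $c_1$ so that $m\le M$ and $m\rho/M\le t_0$. Then hypothesis (ii) holds.

*Step 4: Conclusion.* Since $m\rho^2=c_1\kappa^2W$, Theorem 1 gives
$$\sum_{j\in S}f(j\mid L)\ge c\lambda\min\{f(S\mid L),W\}\ge c\lambda\min\{1,W/R(L)\}\,f(S\mid L).$$
Both claims now follow from (13) and (14).

If $l$ has no maximizer on $\mathbb R^L$, apply the argument to $l_\mu=l-\mu\|\beta_L\|^2$ with $\mu>0$. This function has a maximizer $\beta$ on $\mathbb R^L$, and stationarity gives
$$\epsilon\le R_\mu(L)=P_nH(u)-\mu\|\beta\|^2\le P_nH(u).$$
The penalty can only increase $D_\beta(\Delta)$, and it leaves $D_\beta(te_j)$ unchanged for $j\in S$. Also $l_\mu\le0$, so $f_\mu(S\mid L)\le R_\mu(L)$. All four steps therefore apply to $l_\mu$. Finally, $f_\mu\to f$ on every set as $\mu\to0$. ∎

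### 5.7 Proof of Corollary 2

If $R(S_i)<\epsilon$ for some $i\le N$, then $f(S_N)\ge\log2-\epsilon\ge(1-\epsilon/\log2)f^{OPT}$.

Otherwise we use the recursion of [9]. Let $S^*$ be an optimal set. At any step with $f(S_i)<f^{OPT}$, put $S=S^*\setminus S_i$. Then
$$f(S_{i+1})-f(S_i)\ge\frac1k\sum_{j\in S}f(j\mid S_i)\ge\frac\gamma k\big(f^{OPT}-f(S_i)\big).$$
Hence $f^{OPT}-f(S_N)\le e^{-\gamma N/k}f^{OPT}$.

For OMP, note that both proofs bound $\gamma f(S\mid L)$ by a sum over $j\in S$ of terms $|a_jg_j|-\frac M2a_j^2$. The value of $M$ and the admissible step lengths are the same for every coordinate outside $L$. The coordinate chosen by OMP has the largest gradient in absolute value, so it gains at least the largest of these terms. The same recursion follows. ∎

## 6 Conclusions

Weak submodularity follows from curvature near the current fit, or from the shape of the level sets, even when restricted strong concavity fails. For logistic regression with log-concave features, it is governed by the same sparse eigenvalue as least squares. In the Gaussian case, the worst-case cost of the link is exactly $\pi\log2$. We have not determined whether the logarithmic factors in our sample sizes are necessary. The sharp constant for models with an intercept, and the extension to multinomial responses, also remain open.

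## Appendix A. Limiting Examples

Both examples are stated for the population objective.

### A.1 A Well-Conditioned Covariance Is Not Enough

Let $y,\sigma,\sigma'$ be independent uniform signs, and let $z>0$ be small. With probability $1/2$, set $x=(y,\sigma,\sigma')$. Otherwise set $x=(0,\,zy+\sigma,\,zy-\sigma)$. The features are bounded, and $\frac12I\preceq\Sigma\preceq\frac32I$.

Here $R(\{1\})=\frac12\log2$, and the vector $(3,1,1)$ separates the labels. So $f(\{2,3\}\mid\{1\})=\frac12\log2$. For $j\in\{2,3\}$, Jensen's inequality over $y$ gives
$$f(j\mid\{1\})\le\tfrac12\sup_b\{bz-\log\cosh b\}=O(z^2).$$
Hence $\gamma_{\{1\},2}\to0$ as $z\to0$, while the training loss stays constant.

### A.2 The Logarithm in Theorem 5 Is Necessary

Let $x_1$ be symmetric, with $|x_1|$ equal to $0,1,2$ with probabilities $\epsilon,\epsilon,1-2\epsilon$. Let $x_2,x_3,x_4$ be uniform signs, with all four features independent. Rescaling $x_1$ to unit variance does not change $f$. After this rescaling, Proposition 1(b) applies with $\lambda=1$ and an absolute $\kappa_0$, for all small $\epsilon$.

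Set $y=\operatorname{sign}(2x_1+x_2+x_3+x_4)$, so that $R([4])=0$. The sign of $x_1$ always equals $y$ when $|x_1|=2$. It is wrong with probability $1/8$ when $|x_1|=1$. Therefore
$$R(\{1\})\ge\inf_a\Big\{(1-2\epsilon)\log(1+e^{-4a})+\frac\epsilon8\log(1+e^{2a})\Big\}\ge c\,\epsilon\log(1/\epsilon).$$
The last step uses the first term when $a\le\frac18\log(1/\epsilon)$, and the second term otherwise.

For $j\ge2$, we have $\mathbb E[yx_j]=\epsilon/2+\epsilon/4$. Jensen's inequality over $x_j$, applied where $x_1\ne0$, gives
$$\mathbb E\,\psi(ax_1+bx_j)\ge\mathbb E\,\psi(ax_1)+\epsilon\log\cosh b.$$
So $f(j\mid\{1\})\le\epsilon\sup_b\{3b/4-\log\cosh b\}\le\epsilon\log2$.

For small $\epsilon$, it follows that $R(\{1\})>\epsilon$ and $\gamma_{\{1\},3}\le C/\log(1/\epsilon)$. The population losses on $\{1\}$ and $\{1,j\}$ are coercive, and every sample is separable on $[4]$. The same conclusions therefore hold almost surely for all sufficiently large samples.
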